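# QUADRATIC TERMINATION RULES OUT WORST-CASE ACCELERATION FOR THREE-TERM AND LIMITED MEMORY CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider methods that combine the current gradient with the last $m$ gradients and steps and may use exact line searches. Their coefficients are arbitrary functions of all function values, step-lengths and inner products observed so far. For each condition number $\kappa\geq Cm^2$, where $C$ is an absolute constant, we construct one smooth uniformly convex function on which all such methods with quadratic termination generate the same slow iterates. As a result, the best worst-case complexity of this class is $\Theta((\kappa/m+\sqrt\kappa)\ln(1/\varepsilon))$ when $\kappa\ge2$, the dimension is unrestricted and the relative accuracy satisfies $\varepsilon\le\kappa^{-2C}$. In this regime, no choice of parameters that preserves quadratic termination gives a three-term Dai-Liao method a better order than steepest descent. The lower bound also holds for L-BFGS with exact line search and for exact minimization over the stored subspace.

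**Keywords.** Conjugate gradient; Dai-Liao method; quadratic termination; limited memory; worst-case complexity.

**AMS subject classifications.** 65K05; 90C06; 90C25; 90C60.

## 1. Introduction

Conjugate gradient methods are a standard tool for large problems of the form
$$\min f(x),\quad x\in\mathbb R^n. \tag{1.1}$$
They generate points $x_{k+1}=x_k+\alpha_kd_k$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Following Perry [21] and Dai and Liao [9], many authors have used quasi-Newton ideas to choose the parameters in
$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+a_kd_k+b_ky_k; \tag{1.2}$$
see [2, 3, 8, 15]. The method NDLCG of Chen [5] takes
$$a_k=\frac{g_{k+1}^{\mathrm T}y_k-t_kg_{k+1}^{\mathrm T}s_k}{d_k^{\mathrm T}y_k},\qquad b_k=-t_k'\frac{g_{k+1}^{\mathrm T}s_k}{s_k^{\mathrm T}y_k}, \tag{1.3}$$
with $t_k=t'_k=1$, and rescales a Wolfe step by Andrei's acceleration scheme [1]. Chen proposes the search for better parameters as future work.

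These methods have two features in common. Their parameters come from inner products of recent vectors, and with exact line search they have quadratic termination. We ask how fast any method with these two features can be on uniformly convex functions of condition number $\kappa$. Steepest descent reduces the objective gap by a factor $\varepsilon$ in $O(\kappa\ln(1/\varepsilon))$ iterations. Nesterov's method [19] needs only $O(\sqrt\kappa\ln(1/\varepsilon))$ and can be written as a three-term recurrence, but it lacks quadratic termination. The method of Karimi and Vavasis [17] has both termination and the accelerated bound, but it keeps a vector accumulated over the whole run.

The closest lower bounds concern particular formulas. Nemirovsky and Yudin [18] showed that classical nonlinear conjugate gradient methods need not improve on steepest descent. Das Gupta et al. [10] computed worst cases for a few iterations of the Fletcher-Reeves and Polak-Ribière-Polyak methods. Crowder and Wolfe [7] and Powell [22] showed that convergence on a quadratic can be merely linear if the first direction is not $-g_0$. Non-acceleration is also known for the heavy-ball method [12] and for certain methods with preassigned coefficients [4]. Conjugacy has been used to make many methods fail on one nonconvex example; see [11]. To our knowledge, none of this work covers arbitrary adaptive parameters or determines the effect of memory on the complexity.

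We prove that the best worst-case complexity among methods with memory $m$ and quadratic termination, as defined in Section 2, is
$$\Theta\Big(\Big(\frac\kappa m+\sqrt\kappa\Big)\ln\frac1\varepsilon\Big). \tag{1.4}$$
Here $\kappa\ge2$, the dimension is unrestricted, exact line searches are allowed, and $\varepsilon\le\kappa^{-2C}$ for an absolute constant $C$. The accelerated order is therefore attainable in this class exactly when $m$ is at least of order $\sqrt\kappa$.

The proof constructs a sequence of iterates that cannot be distinguished from a run of linear conjugate gradients by looking at nearby vectors. Termination forces every method of the class to follow it. Over longer periods, however, the sequence circles around the minimizer. It is known that the coefficients of linear conjugate gradients can be prescribed [16] and that locally orthogonal recurrences can be modelled by exact ones [14]. Interpolating a rotating orbit by a convex function is an idea of [12]. Our task is to obtain the conjugate gradient identities exactly, to any depth $m$ and from the standard starting direction, with the right condition number.

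Section 2 defines the class of methods, and Section 3 proves (1.4). Section 4 applies the lower bound to existing methods, and Section 5 concludes.

## 2. A class of conjugate gradient methods with memory $m$

Fix an integer $m\ge1$.

**Algorithm 2.1 (method with memory $m$)**

**Step 0.** Given $x_0\in\mathbb R^n$, set $k:=0$ and start an empty record.

**Step 1.** If $g_k=0$, stop. Otherwise form the window $V_k=(g_{k-m},\dots,g_k,s_{k-m},\dots,s_{k-1})$, omitting negative indices.

**Step 2.** Add $f(x_k)$ and the Gram matrix of $V_k$ to the record.

**Step 3.** As a function of the whole record, choose the coefficients of a linear combination $d_k$ of the vectors in $V_k$. In the same way, choose between $\alpha_k=1$ and an exact line search along $d_k$.

**Step 4.** Set $x_{k+1}=x_k+\alpha_kd_k$, add $\alpha_k$ to the record, increase $k$ by one and return to Step 1.

A method has *quadratic termination* if, from any starting point, it minimizes within $\nu$ iterations every strictly convex quadratic whose Hessian has at most $\nu$ distinct eigenvalues.

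**Remark 2.1.** The rule in Step 3 may be discontinuous and may depend on $k$, $n$ and any given constants. No sign, descent or conjugacy condition is imposed. Truncations, hybrid formulas and restart tests are all allowed. The recurrence (1.2), with parameters computed from the record, has memory $1$.

**Remark 2.2.** Termination is required on all strictly convex quadratics, whatever their condition number. The formulas (1.3) with exact line search have this property.

## 3. Convergence analysis

We measure complexity on the following functions.

**Assumption A.** The function $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex and its gradient is $L$-Lipschitz continuous, where $0<\mu<L$. We write $\kappa=L/\mu$ and $f^*=f(x^*)=\min f$.

We first describe the sequences that a terminating method must follow. Put $M=m+2$. Consider numbers $0=w_{-1}<w_0<w_1<\cdots$ and $D_k>0$ with $\sum_k D_k(1+\sqrt{w_k})<\infty$, and vectors $p_{-1}=0,p_0,p_1,\dots$ in a real Hilbert space. We call these data *locally conjugate* if
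$$\langle p_i,p_j\rangle=w_{\min\{i,j\}}\quad\text{whenever } |i-j|\le M. \tag{3.1}$$
For $k\geq0$ they define
$$\gamma_k=\frac1{w_k-w_{k-1}},\quad g_k=\gamma_k(p_{k-1}-p_k),\quad x_k=-\sum_{l\ge k}D_lp_l,\quad f_k=\frac12\sum_{l\ge k}D_l. \tag{3.2}$$
In particular, $\|g_k\|^2=\gamma_k$ and $s_k=D_kp_k$.

**Lemma 3.1.** *Suppose that the data are locally conjugate and that $x_k,g_k\in\mathbb R^n$ for $0\le k\le N$, where $N\le n$. Let $f$ satisfy Assumption A, with $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for these $k$. Then every method with memory $m$ and quadratic termination, started at $x_0$, generates $x_1,\dots,x_N$. Moreover, for $k<N$, the point $x_{k+1}$ minimizes $f$ over $x_k+\operatorname{span}V_k$, and*
$$f(x_{k+1})-f(x_k)=\tfrac12g_k^{\mathrm T}s_k,\qquad g_{k+1}^{\mathrm T}s_k=0. \tag{3.3}$$

*Proof.* The vectors of $V_k$ are combinations of the $p_i$ with $k-m-1\le i\le k$, and their span contains $p_k$. By (3.1), $g_{k+1}$ is orthogonal to these $p_i$, and $g_k^{\mathrm T}p_k=-1$. This proves the subspace property and (3.3).

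For $1\le\nu\le N$ we build a model quadratic. Choose orthogonal vectors $\hat g_0,\dots,\hat g_{\nu-1}\in\mathbb R^\nu$ with $\|\hat g_j\|^2=\gamma_j$, and put $\hat g_\nu=0$. For $j<\nu$ let
$$\hat p_j=-\sum_{i\le j}\hat g_i/\gamma_i,\qquad \hat s_j=D_j\hat p_j .$$
Then $\hat p_i^{\mathrm T}\hat p_j=w_{\min\{i,j\}}$, and the $\hat s_j$ form a basis. Define $A$ by $A\hat s_j=\hat g_{j+1}-\hat g_j$. The product $\hat s_i^{\mathrm T}A\hat s_j$ equals $D_j$ if $i=j$ and $0$ otherwise, so $A$ is symmetric positive definite.

Extend $A$ to $\mathbb R^n$ by repeating one of its eigenvalues, and set
$$Q_\nu(x)=f_0+\hat g_0^{\mathrm T}x+\tfrac12x^{\mathrm T}Ax .$$
At $\hat x_j=\sum_{i<j}\hat s_i$ this quadratic has value $f_j$ and gradient $\hat g_j$. Its minimizer is $\hat x_\nu$.

Let $k<N$. Suppose inductively that the method has generated $x_0,\dots,x_k$ on $f$ and $\hat x_0,\dots,\hat x_k$ on every $Q_\nu$ with $\nu>k$, with the same step-lengths. By (3.1) all the records agree, so Step 3 makes the same choice in every run.

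On $Q_{k+1}$, termination forces the next point to be $\hat x_{k+1}$. Hence the direction there is $\xi\hat p_k$ for some $\xi\ne0$, and $\xi=D_k$ if the unit step is chosen. The number $\|d_k-\xi p_k\|^2$ involves only inner products covered by (3.1), so it and its counterparts vanish in every run. By (3.3) and its analogue for $Q_\nu$, either step rule then gives $\alpha_k=D_k/\xi$. This completes the induction. □

We next construct slow locally conjugate data. The construction has two stages: we first obtain vectors $q_k$ that rotate slowly, and then correct the start of the sequence.

Let $\delta>0$ be a sufficiently small absolute constant, and let $0<\omega_*\le\delta$. The constants in $O(\cdot)$ are absolute. In particular, they do not depend on $\delta$, $\omega_*$, $M$ or any index.

Let $\mathcal H_0$ be the real Hilbert space of square-integrable complex functions of $\lambda\in[\sqrt{2/7},2\sqrt{2/7}]$. Its inner product is $\operatorname{Re}\int\bar uv$, taken with the uniform probability measure. Put $u(\tau)=e^{\mathrm i\lambda\tau}$. Then
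$$\langle u(\tau),u(\tau')\rangle=\psi(\tau-\tau'),\qquad \psi(\tau)=\int\cos\lambda\tau .$$
Since $\int\lambda^2=2/3$ and $1-x^2/6\le(\sin x)/x\le1$,
$$\psi(\tau)=1-\frac{\tau^2}3+O(\tau^4),\qquad \frac12\le-\frac{\psi'(\tau)}\tau\le\frac23\quad(0<|\tau|\le1). \tag{3.4}$$
Also $|\psi(\tau)|<1$ for $\tau\ne0$, and $\psi$ tends to zero at infinity. So there is an absolute constant $c_0>0$ with
$$|\psi(\tau)|\le1-c_0\quad(|\tau|\ge1/2). \tag{3.5}$$

Starting from $\tau_0=T_0=0$, $\ell_0=1$ and $\ell_1=1+\delta^2$, define for $K\ge0$
$$\omega_K=\max\{\omega_*,\delta e^{-\delta^2T_K}\},\qquad \tau_{K+1}=\tau_K+\omega_K,\qquad T_{K+1}=T_K+\omega_K^2,$$
$$\ell_{K+2}=\ell_{K+1}\frac{\psi(\omega_K)}{\psi(\omega_K+\omega_{K+1})},\qquad W_K=\ell_K\ell_{K+1}\psi(\omega_K),$$
$$U_K=W_{K+1}-W_K,\qquad R_K=\frac1{2\omega_K\ell_K}.$$
The sequence $\omega_K$ is nonincreasing, and $|\ln(\omega_K/\omega_J)|\le\delta^2|T_K-T_J|$. Therefore (3.4) gives
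$$\begin{aligned}
\ell_{K+1}/\ell_K&=1+\omega_K^2+O(\omega_K^4), & W_K&=\ell_K^2\big(1+\tfrac23\omega_K^2+O(\omega_K^4)\big),\\
U_K&=2\omega_K^2\ell_K^2\big(1+O(\omega_K^2)\big), & R_{K+1}/R_K&=1-\omega_K^2+O(\delta\omega_K^2).
\end{aligned} \tag{3.6}$$
In particular, $W_K>\ell_K^2$, $U_K>0$, the sequence $R_K$ decreases to zero, and
$$e^{T_K}\le\ell_K^2\le e^{3T_K},\qquad \sum_{K\ge J}\omega_K^2R_K=O(R_J). \tag{3.7}$$
Since $|T_K-T_J|\le\delta|\tau_K-\tau_J|$, we also have
$$\omega_K/\omega_J=1+O(\delta),\quad \ell_K/\ell_J=1+O(\delta)\qquad\text{if }|\tau_K-\tau_J|\le1. \tag{3.8}$$

For each $K$, adjoin to $\mathcal H_0$ a unit vector $e_K$ and a copy of $L^2[0,1]$, all mutually orthogonal. Let $\zeta_K(\vartheta)$ be the function $\mathbf 1_{[0,\vartheta]}-\vartheta$ in the $K$th copy, so that
$$\langle\zeta_K(\vartheta),\zeta_K(\vartheta')\rangle=\min\{\vartheta,\vartheta'\}-\vartheta\vartheta'.$$
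*Block $K$* is the set of integers $k=(K+\vartheta)M$ with $0\le\vartheta\le1$. For such $k$, put
$$P_K=\ell_Ku(\tau_K)+\sqrt{W_K-\ell_K^2}\,e_K,\qquad q_k=(1-\vartheta)P_K+\vartheta P_{K+1}+\sqrt{U_K}\,\zeta_K(\vartheta),$$
$$w_k=W_K+\vartheta U_K,\qquad D_k=\frac1{2Mw_k}.$$
This is the usual Brownian bridge interpolation. The definitions agree where two blocks meet, and $\sum_k D_k(1+\sqrt{w_k})<\infty$ by (3.7).

The recursion for $\ell_K$ gives
$$\|P_K\|^2=\langle P_K,P_{K+1}\rangle=\langle P_K,P_{K+2}\rangle=W_K.$$
Expanding $\langle q_i,q_j\rangle$ for indices in equal or adjacent blocks, we obtain
$$\langle q_i,q_j\rangle=w_{\min\{i,j\}}\qquad(i,j\ge0,\ |i-j|\le M). \tag{3.9}$$

With $\gamma_j$ and $f_j$ as in (3.2), define for $i\ge0$ and $j\ge1$
$$z_i=-\sum_{k\ge i}D_kq_k,\qquad h_j=\gamma_j(q_{j-1}-q_j),\qquad E_{ij}=f_i-f_j-\langle h_j,z_i-z_j\rangle .$$
For all $i,j\geq 0$, let $S_{ij}=2|f_i-f_j|$. With both sums taken over $\min\{i,j\}\le k<\max\{i,j\}$,
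$$S_{ij}=\sum D_k,\qquad E_{ij}=\operatorname{sgn}(j-i)\sum D_k\big(\tfrac12+\langle h_j,q_k\rangle\big). \tag{3.10}$$
Convex interpolation requires a lower bound for $E_{ij}$. The next lemma serves for nearby indices, and the one after it for distant indices.

**Lemma 3.2.** *Let $JM<j\le(J+1)M$, and let $k$ lie in a block $K$ with $|\tau_K-\tau_J|\le1/2$. Then $\frac12+\langle h_j,q_k\rangle$ is positive for $k<j$ and negative for $k\ge j$. Its modulus is at least $\frac1{20}(1+|j-k|/M)$.*

*Proof.* If $k$ lies in block $J$, then (3.9) shows that the quantity is $\pm\frac12$ with the stated sign.

Otherwise put $G_J=(P_J-P_{J+1})/U_J$. The vector $h_j-G_J$ belongs to the $J$th copy of $L^2[0,1]$, so
$$\langle h_j,q_k\rangle=(1-\vartheta)\langle G_J,P_K\rangle+\vartheta\langle G_J,P_{K+1}\rangle .$$
We claim that, for $H\in\{K,K+1\}$ and $r=J-H$,
$$\frac{\frac12+\langle G_J,P_H\rangle}{r+\frac12}\ge\frac15. \tag{3.11}$$
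For $r=0$ and $r=-1$ the quotient is $1$. For other $r$,
$$\langle G_J,P_H\rangle=\frac{\ell_H\ell_J}{U_J}\left[-\int_{\tau_J-\tau_H}^{\tau_{J+1}-\tau_H}\psi'(\tau)\,d\tau-\Big(\frac{\ell_{J+1}}{\ell_J}-1\Big)\psi(\tau_{J+1}-\tau_H)\right].$$
The interval of integration lies in $[-1,1]$, on one side of zero. It has length $\omega_J$, and by (3.8) its midpoint is $\omega_J(r+\frac12+O(\delta|r|))$. Also $\psi(\tau_{J+1}-\tau_H)=1+O(\delta|r|)$. Hence (3.4), (3.6) and (3.8) give, for some $\beta\in[\frac12,\frac23]$,
$$\tfrac12+\langle G_J,P_H\rangle=\tfrac\beta2\big(r+\tfrac12\big)+O(\delta|r|).$$
This proves (3.11).

Since $K\neq J$, the denominators in (3.11) for $H=K$ and $H=K+1$ have the same sign. Thus the quotient of $\frac12+\langle h_j,q_k\rangle$ by $\eta=J+\frac12-k/M$ is at least $\frac15$. Finally, $\eta$ has the stated sign, $|\eta|\ge\frac12$, and
$$1+|j-k|/M\le|\eta|+\tfrac32\le4|\eta|. \qquad\square$$

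**Lemma 3.3.** *If $i$ lies in block $I$ and $JM<j\le(J+1)M$, then*
$$f_i=\tfrac12R_I^2(1+O(\delta)),\qquad \|z_i\|=O(R_I),$$
$$\langle h_j,z_i\rangle=R_IR_J\psi(\tau_I-\tau_J)+O(\delta)(R_I^2+R_J^2).$$

*Proof.* By (3.6), the sum of $D_k$ over $KM\le k<(K+1)M$ equals
$$2\omega_K^2R_K^2(1+O(\delta))=(R_K^2-R_{K+1}^2)(1+O(\delta)).$$
Summing over $K$ gives the first assertion.

Let $\Pi$ be the orthogonal projection onto $\mathcal H_0$, and put $\bar\vartheta=(M-1)/(2M)$. Uniformly in $\lambda$,
$$\sum_{k=KM}^{(K+1)M-1}D_k\Pi q_k=\omega_KR_Ku(\tau_K)(1+\mathrm i\lambda\bar\vartheta\omega_K)+O(\omega_K^3R_K). \tag{3.12}$$
To sum these terms, set
$$Z_K=\frac{R_K(1+\chi\omega_K)u(\tau_K)}{\mathrm i\lambda},\qquad \chi=\mathrm i\Big(\lambda\bar\vartheta-\frac\lambda2-\frac1\lambda\Big).$$
By (3.6),
$$Z_{K+1}=Z_K\big(1+\mathrm i\lambda\omega_K-(1+\lambda^2/2)\omega_K^2+O(\delta\omega_K^2)\big).$$
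Therefore $Z_{K+1}-Z_K$ differs from (3.12) by $O(\delta\omega_K^2R_K)$. We sum over $K\geq I$ using (3.7), and note that a part of block $I$ contributes $O(\omega_IR_I)$. This gives the first formula below; the second follows directly from (3.6):
$$\Pi z_i=\frac{R_Iu(\tau_I)}{\mathrm i\lambda}+O(\delta R_I),\qquad \Pi h_j=-\mathrm i\lambda R_Ju(\tau_J)+O(\delta R_J).$$
The inner product of the two leading terms is $R_IR_J\psi(\tau_I-\tau_J)$.

It remains to treat the components orthogonal to $\mathcal H_0$. For $k$ in block $K$, the component of $q_k$ has norm $O(\omega_K\ell_K)$. So that of $z_i$ has norm $O(\sum_{K\ge I}\omega_K^2R_K)=O(R_I)$.

The components of $h_j$ and $q_k$ are orthogonal unless $k$ lies in block $J-1$, $J$ or $J+1$. In these blocks their inner product is $O(1)$, because $W_K-\ell_K^2=O(U_K)$ and $\langle\zeta_J(\vartheta),\zeta_J(\vartheta')\rangle$ is $1$-Lipschitz in $\vartheta$. They therefore contribute $O(\ell_J^{-2})=O(\delta^2R_J^2)$ to $\langle h_j,z_i\rangle$. □

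**Lemma 3.4.** *There are positive constants $c_1,C_1$, independent of $\delta$, $\omega_*$ and $M$, such that*
$$E_{ij}\ge c_1\big(\|z_i-z_j\|^2+S_{ij}\big)\qquad(i\ge0,\ j\ge1), \tag{3.13}$$
$$\|z_i-z_j\|\le C_1\sqrt{w_j}\,S_{ij}\qquad(i>j\ge0). \tag{3.14}$$

*Proof.* Choose $I,J$ as in Lemma 3.3, with $J=0$ if $j=0$.

Suppose first that $|\tau_I-\tau_J|\le1/2$. For $k$ between $i$ and $j$, both $w_k/w_j$ and $D_k/D_j$ equal $1+O(\delta)$. Since $\|q_k\|^2=w_k$, the triangle inequality gives (3.14), and also
$$\|z_i-z_j\|^2=O\big(D_j(i-j)^2/M\big).$$
By (3.10) and Lemma 3.2,
$$E_{ij}\ge\frac1{20}\sum D_k(1+|j-k|/M).$$
As $\sum(1+|j-k|/M)\ge(i-j)^2/(2M)$, inequality (3.13) follows.

Suppose next that $|\tau_I-\tau_J|>1/2$. By Lemma 3.3 and (3.5),
$$E_{ij}=\tfrac12R_I^2+\tfrac12R_J^2-R_IR_J\psi(\tau_I-\tau_J)+O(\delta)(R_I^2+R_J^2)\ge\tfrac{c_0}4(R_I^2+R_J^2).$$
This implies (3.13), since $\|z_i-z_j\|^2+S_{ij}=O(R_I^2+R_J^2)$.

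If also $i>j$, then every block $K$ with $0<K-J\le1/(2\omega_J)$ lies between $j$ and $i$. There are at least $1/(4\omega_J)$ such blocks, and by (3.8) each adds at least $1/(3\ell_J^2)$ to $S_{ij}$. Thus $\sqrt{w_j}S_{ij}\ge R_J/6$, while $\|z_i-z_j\|=O(R_J)$. This proves (3.14). □

From now on $\delta$ is fixed, small enough for the preceding estimates and for $2\delta(1+C_1)\le1/4$. Constants that depend only on $\delta$ are therefore absolute.

Inequality (3.13) excludes the initial gradient. To include it, we begin with a true conjugate gradient sequence and introduce the rotation gradually. For $k\geq 0$ put
$$\phi_k=(w_0/w_k)^\delta,\qquad \theta_k=1-\phi_k,\qquad v_k=\phi_kw_k,$$
and let $\theta_{-1}=v_{-1}=0$. Both $\theta_k$ and $v_k$ are nondecreasing. In an orthogonal sum indexed by $l\ge0$, let $p_k$ have $l$th component
$$\big(\sqrt{\theta_l-\theta_{l-1}}\;q_k,\ \sqrt{v_l-v_{l-1}}\big)\ \text{ if } l\le k,\qquad 0\ \text{ if } l>k .$$
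Then
$$\langle p_i,p_j\rangle=\theta_i\langle q_i,q_j\rangle+\phi_iw_i\qquad(0\le i\le j). \tag{3.15}$$
By (3.9), the data $(w_k,D_k,p_k)$ are locally conjugate. Define $x_k$ and $g_k$ by (3.2).

**Lemma 3.5.** *There is an absolute constant $c_2\in(0,1/2]$ such that, for all $i,j\ge0$,*
$$B_{ij}:=f_i-f_j-\langle g_j,x_i-x_j\rangle\ge c_2\Big(\|x_i-x_j\|^2+\frac{\omega_*^2}{M^2}\|g_i-g_j\|^2\Big). \tag{3.16}$$

*Proof.* We may assume $i\neq j$. In this proof $c$ and $C$ denote positive absolute constants whose values may change. The mean value theorem and $w_l\le2w_{l-1}$ give
$$\frac{\delta\phi_l}{w_l}\le\gamma_l(\theta_l-\theta_{l-1})\le\frac{2\delta\phi_{l-1}}{w_l}\qquad(l\ge1). \tag{3.17}$$
By (3.15), $\langle g_0,p_k\rangle=-1$ for all $k\geq 0$, so $B_{i0}=S_{i0}/2$. For $j\ge1$,
$$\langle g_j,p_k\rangle=\begin{cases}\theta_k\langle h_j,q_k\rangle,&k<j,\\ \theta_{j-1}\langle h_j,q_k\rangle-\phi_{j-1}+\gamma_j(\theta_j-\theta_{j-1})(w_j-\langle q_j,q_k\rangle),&k\ge j.\end{cases}$$

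If $i>j\ge1$, then (3.14), (3.17) and the choice of $\delta$ give
$$\begin{aligned}B_{ij}&=\theta_{j-1}E_{ij}+\tfrac12\phi_{j-1}S_{ij}-\gamma_j(\theta_j-\theta_{j-1})\big(w_jS_{ij}-\langle q_j,z_i-z_j\rangle\big)\\&\ge\theta_{j-1}E_{ij}+\tfrac14\phi_{j-1}S_{ij}.\end{aligned}$$
If $i<j$, summation by parts and (3.13) give
$$\begin{aligned}B_{ij}&=\frac12\sum_{k=i}^{j-1}\phi_kD_k+\theta_iE_{ij}+\sum_{l=i+1}^{j-1}(\theta_l-\theta_{l-1})E_{lj}\\&\ge\sum_{k=i}^{j-1}\big(\tfrac12\phi_k+c_1\theta_k\big)D_k+c_1\theta_i\|z_i-z_j\|^2.\end{aligned}$$
In every case, with $l=\min\{i,j\}$,
$$B_{ij}\ge c\big(\theta_{l-1}\|z_i-z_j\|^2+S_{ij}\big).$$
If $\theta_{l-1}<1/2$, then $w_l\le2^{1+1/\delta}w_0\le C$. Since $S_{ij}\le2f_0\le C$, inequality (3.14) then gives $\|z_i-z_j\|^2\le CS_{ij}$. Hence, whatever the value of $\theta_{l-1}$,
$$B_{ij}\ge c\big(\|z_i-z_j\|^2+S_{ij}\big). \tag{3.18}$$

It remains to bound the right side of (3.16) by a multiple of $\|z_i-z_j\|^2+S_{ij}$. By symmetry, assume $i<j$. With $l'=\max\{i,l\}$, the definition of $p_k$ gives
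$$\|x_i-x_j\|^2=\sum_{l=0}^{j-1}\Big[(\theta_l-\theta_{l-1})\|z_{l'}-z_j\|^2+(v_l-v_{l-1})S_{l'j}^2\Big].$$
We have $S_{l'j}^2\le2f_lS_{ij}$. For $l>i$, inequality (3.14) gives $\|z_l-z_j\|^2\le2C_1^2w_lf_lS_{ij}$. For $l\ge1$, inequality (3.17) gives
$$v_l-v_{l-1}\le\phi_l/\gamma_l\le w_l(\theta_l-\theta_{l-1})/\delta .$$
Consequently
$$\|x_i-x_j\|^2\le\|z_i-z_j\|^2+CS_{ij}\Big(w_0f_0+\sum_{l\ge1}(\phi_{l-1}-\phi_l)w_lf_l\Big).$$
For $l$ in block $K$, Lemma 3.3 and (3.7) give
$$w_lf_l\le C\omega_K^{-2}\le Ce^{2\delta^2T_K}\le Cw_l^{2\delta^2}\le C\phi_l^{-1/2}.$$
Since $\phi_{l-1}\le2\phi_l$, the series is at most $C\int_0^1\phi^{-1/2}d\phi$. Thus $\|x_i-x_j\|^2\le\|z_i-z_j\|^2+CS_{ij}$.

Finally, $\gamma_0=2MD_0$, and $\gamma_k=M/U_K$ for $KM<k\le(K+1)M$. By (3.6), $\gamma_k\le CM^2\omega_*^{-2}D_k$ for all $k$. As $D_j\le D_i\le S_{ij}$, we obtain
$$\|g_i-g_j\|^2\le2\gamma_i+2\gamma_j\le CM^2\omega_*^{-2}S_{ij}.$$
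Together with (3.18), these bounds prove (3.16). □

We use the interpolation theorem of Taylor, Hendrickx and Glineur [24, Theorem 4]. It states that finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a function satisfying Assumption A if and only if, for all $i,j$,
$$B_{ij}\ge\frac{\|g_i-g_j\|^2/L+\mu\|x_i-x_j\|^2-2(\mu/L)\langle g_i-g_j,x_i-x_j\rangle}{2(1-\mu/L)}. \tag{3.19}$$

**Theorem 3.1.** *There is an absolute constant $C\ge2$ with the following property. Let $m\ge1$, $n\ge3$ and $\kappa=L/\mu\ge Cm^2$. Then there are a function $f\in C^\infty(\mathbb R^n)$ satisfying Assumption A and points $x_0,\dots,x_{n-2}$ such that:*

*(i) every method with memory $m$ and quadratic termination, started at $x_0$, generates these points;*

*(ii) each $x_{k+1}$ minimizes $f$ over $x_k+\operatorname{span}V_k$, and (3.3) holds;*

*(iii) for $0\le k\le n-2$,*
$$f(x_k)-f^*\ge\Big(\frac{m^2}\kappa\Big)^C\exp\Big(-\frac{Cmk}\kappa\Big)\big(f(x_0)-f^*\big). \tag{3.20}$$

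*Proof.* Take $\omega_*=2M/(c_2\sqrt\kappa)$. Since $M\le3m$, we have $\omega_*\le\delta$ when $C$ is large. Put $\mu_0=c_2$ and $L_0=M^2/(c_2\omega_*^2)$, so that $L_0/\mu_0=\kappa/4\ge2$.

The triples $(x_k,g_k,f_k)$ tend to $(0,0,0)$, so (3.16) remains true when this triple is included. Keep it and the triples with $k\le n-2$. Their vectors lie in the span of $x_0,p_0,\dots,p_{n-2}$, which we embed isometrically in $\mathbb R^n$.

Because $\langle g_i-g_j,x_i-x_j\rangle=B_{ij}+B_{ji}\ge0$, inequality (3.16) implies (3.19) with constants $\mu_0,L_0$. Hence an interpolating function with these constants exists.

To make it smooth, convolve it with a mollifier. The eigenvalues of the resulting Hessian lie in $[\mu_0,L_0]$. As the radius of the mollifier tends to zero, so do the errors in the values and gradients at the finitely many distinct data points. Correct these errors by adding affine functions multiplied by fixed cutoff functions with disjoint supports. For a small radius we obtain a $C^\infty$ interpolant whose Hessian has eigenvalues in $[\mu_0/2,2L_0]$. Its minimum is $0$.

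Multiplying it by $\xi=2\mu/\mu_0$ gives Assumption A. The scaled triples come from the locally conjugate data $(w_k/\xi^2,\xi D_k,p_k/\xi)$, so Lemma 3.1 proves (i) and (ii).

For (iii), note that $\omega_K=\omega_*$ as soon as $T_K\ge\delta^{-2}\ln(\delta/\omega_*)$. Therefore
$$T_K\le\delta^{-2}\ln(\delta/\omega_*)+\delta^2+K\omega_*^2 .$$
With $K=\lfloor k/M\rfloor$, Lemma 3.3 and (3.7) give
$$\frac{f_k}{f_0}\ge\frac{R_K^2}{2R_0^2}\ge\frac12e^{-3T_K}\ge\frac14\Big(\frac{\omega_*}\delta\Big)^{3/\delta^2}\exp\Big(-\frac{3\omega_*^2k}M\Big).$$
Substituting the value of $\omega_*$ and enlarging $C$ proves (3.20). □

To show that the order $\kappa/m$ is sharp, we apply the orthogonality argument of Nemirovsky and Yudin [18] to a single window. For an arbitrary sequence of iterates, write $\Delta_k=f(x_k)-f^*$.

**Lemma 3.6.** *Let Assumption A hold and let $1\le r\le2\sqrt\kappa$. If $g_j^{\mathrm T}g_i=g_j^{\mathrm T}s_i=0$ for $k\le i<j\le k+r$, then*
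$$\Delta_{k+r}\le\Big(1-\frac{r^2}{16\kappa}\Big)\Delta_k .$$

*Proof.* For $k\le j<k+r$, convexity, Lipschitz continuity of the gradient and $g_{j+1}^{\mathrm T}s_j=0$ give
$$\Delta_j-\Delta_{j+1}\ge\frac{\|y_j\|^2}{2L}\ge\frac{\|g_j\|^2}{2L}.$$
We may assume that $q=\Delta_{k+r}/\Delta_k\ge1/2$, since otherwise the claim holds. By convexity,
$$\Delta_{k+r}\le\Delta_j\le g_j^{\mathrm T}(x_j-x^*)=g_j^{\mathrm T}(x_k-x^*).$$
The inequalities of Bessel and Cauchy now give
$$\frac{2\Delta_k}\mu\ge\|x_k-x^*\|^2\ge\sum_{j=k}^{k+r-1}\frac{\Delta_{k+r}^2}{\|g_j\|^2}\ge\frac{r^2\Delta_{k+r}^2}{2L(\Delta_k-\Delta_{k+r})}.$$
Hence $1-q\ge r^2q^2/(4\kappa)\ge r^2/(16\kappa)$. □

Let $N(m,\kappa,\varepsilon)$ be the least $N$ with the following property. In every dimension, some method with memory $m$ and quadratic termination achieves $\min_{k\le N}\Delta_k\le\varepsilon\Delta_0$ for all starting points and all $f$ satisfying Assumption A. The method may use $\mu$ and $L$.

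**Theorem 3.2.** *Let $C$ be as in Theorem 3.1. For $m\ge1$, $\kappa\ge2$ and $0<\varepsilon\le\kappa^{-2C}$,*
$$N(m,\kappa,\varepsilon)=\Theta\Big(\Big(\frac\kappa m+\sqrt\kappa\Big)\ln\frac1\varepsilon\Big),$$
*with absolute implied constants.*

*Proof.* Suppose that $N$ iterations suffice, and take $n=N+3$. If $\kappa\ge Cm^2$, then (3.20) gives $\varepsilon\ge\sqrt\varepsilon\,e^{-CmN/\kappa}$. Thus
$$N\ge\frac\kappa{2Cm}\ln\frac1\varepsilon,$$
and $\kappa/m\ge\sqrt\kappa$ in this case.

If $\kappa<Cm^2$, then $\kappa/m<\sqrt{C\kappa}$, and we use the sharpness of the Chebyshev bound [13]. For $n>N$ there are a quadratic with Hessian spectrum in $[\mu,L]$ and a point $x_0$ such that the relative gap is at least $\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^{2N}$ on the whole $N$th affine Krylov space. This space contains $x_0,\dots,x_N$, so $N\ge\frac1{14}\sqrt\kappa\ln(1/\varepsilon)$.

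For the upper bound we switch between two methods, as in [17]. Run the Fletcher-Reeves method with exact line search while $g_k$ is orthogonal to all the other vectors of $V_k$. On a strictly convex quadratic this test never fails, so the method has quadratic termination.

If the test first fails at $k_0$, take unit steps from then on. With $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, use
$$d_{k_0}=-\frac{1+\beta}Lg_{k_0},\qquad d_k=\beta s_{k-1}-\frac1L(g_k+\beta y_{k-1})\quad(k>k_0).$$
The resulting method is an instance of Algorithm 2.1.

The first phase is monotone. By Lemma 3.6 with $r=\min\{m,\lceil\sqrt\kappa\rceil\}$, within $O((\kappa/r)\ln(1/\varepsilon))$ iterations it either reaches the required accuracy or ends.

In the second phase, $x_{k_0+j}=\tilde x_j+\beta(\tilde x_j-\tilde x_{j-1})$ for $j\geq1$, where $\tilde x_j$ are the iterates of Nesterov's constant step scheme started at $x_{k_0}$. By [19, Section 2.2.1],
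$$f(\tilde x_j)-f^*\le2(1-\kappa^{-1/2})^j\Delta_{k_0}.$$
Assumption A then gives $\Delta_{k_0+j}\le18\kappa(1-\kappa^{-1/2})^{j-1}\Delta_0$. Since $\varepsilon\le1/\kappa$, a further $O(\sqrt\kappa\ln(1/\varepsilon))$ iterations suffice. □

## 4. Consequences for existing methods

**Corollary 4.1.** *Under the hypotheses of Theorem 3.1, the following methods generate the points of that theorem and therefore satisfy (3.20):*

*(i) the methods (1.2)-(1.3) with exact line search, for any $t_k,t_k'$, with or without replacing $a_k$ by $\max\{a_k,0\}$;*

*(ii) the Fletcher-Reeves, Polak-Ribière-Polyak and Dai-Yuan methods with exact line search;*

*(iii) L-BFGS [20] with $m$ pairs, exact line search, and initial matrices that are positive multiples of the identity;*

*(iv) exact minimization over $x_k+\operatorname{span}V_k$, or over the smaller space of the supermemory gradient method [6] with $m$ stored steps.*

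*The same holds in (i) and (ii) if one restarts whenever $|g_{k+1}^{\mathrm T}g_k|\ge0.2\|g_{k+1}\|^2$, as proposed by Powell [23].*

*Proof.* Along these points, (3.1) shows that $g_k$ is orthogonal to all the other vectors of $V_k$. By induction, the formulas in (i) and (ii) therefore give
$$d_k=-g_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}d_{k-1}=\|g_k\|^2p_k .$$
Neither the truncation nor the restart test is ever active.

In L-BFGS, $g_k$ is orthogonal to all stored steps and to all stored $y_i$ except $y_{k-1}$. The direction is thus a positive multiple of
$$-g_k+\frac{g_k^{\mathrm T}y_{k-1}}{s_{k-1}^{\mathrm T}y_{k-1}}s_{k-1}=\|g_k\|^2p_k .$$
Part (iv) follows from Theorem 3.1(ii), because $s_k\in\operatorname{span}\{g_k,s_{k-1}\}$. □

Part (i) contains the five direction formulas compared in [5]: NDLCG, CG_DESCENT, DK, THREECG and TTCG. By part (iv), the iterates stay the same even if $a_k$, $b_k$ and the step-length are chosen to give the largest possible decrease at every iteration.

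**Remark 4.1.** By (3.3), the exact steps of the example satisfy the strong Wolfe conditions for every sufficient decrease constant $\rho\le1/2$ and every curvature constant $\sigma$. Andrei's acceleration scheme leaves an exact step unchanged. So the example is also a valid run of NDLCG, with or without that scheme, and (3.20) limits any guarantee that assumes only the Wolfe conditions of the line search.

## 5. Conclusions

For unrestricted dimension and accuracy $\varepsilon\le\kappa^{-2C}$, we have determined the best worst-case order of methods with memory $m$ and quadratic termination. When $m$ is fixed, it is the order of steepest descent. To obtain the accelerated order, a three-term method must either depart from linear conjugate gradients on some quadratics or use information outside Algorithm 2.1, such as the accumulated vector of [17].

The result has several limits. The constant $C$ has not been optimized, and the dimension of the example grows with the number of iterations. Methods without quadratic termination, such as those restarted after a fixed small number of steps, are not covered. The matching upper bound comes from a theoretical switching method that uses $\mu$, $L$ and exact orthogonality tests. We do not claim that L-BFGS or any other method of Corollary 4.1 attains it.
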